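\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\pf}{\noindent{\sc Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{One-shot domination of the average forecast in the Gaussian partial information model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that averaging probability forecasts is inadmissible in the Gaussian partial information model, even when only one event is forecast. We give a closed-form aggregator that has smaller expected loss than the average for every number of forecasters and every information structure, unless all forecasters have the same information. It uses no training data and no prior on the information structure.
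\end{abstract}

\section{Introduction}\label{sec:intro}

Several forecasters announce probabilities for one event, and a decision maker must combine them without knowing how much each forecaster knows or how their knowledge overlaps. The usual choice is the average. Ernst, Pemantle, Satop\"a\"a and Ungar \cite{EPSU} sought a principled closed-form replacement that could be used in this ``one-shot'' setting. They found one for two forecasters who each see half of the information, with a uniform prior on the overlap. Like any Bayes rule, it is guaranteed to beat the average only in the mean over its prior.

This paper shows that the average can be beaten under all information structures at once. Our main result, Theorem~\ref{th:main}, gives a single function of the reported probabilities whose expected loss is smaller than that of the average by at least $c\,\E s^4$. Here $s^2$ is the sample variance of the forecasts and $c>0$ is an absolute constant. The number of forecasters, their amounts of information, their overlaps and the weights in the average are all arbitrary. The result covers the Brier and logarithmic losses, and the order $\E s^4$ is best possible.

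The rest of the introduction defines domination, reviews earlier work, and describes the model and the aggregator. \S\ref{sec:fixed} contains the computations for a fixed information structure and \S\ref{sec:main} proves the theorem. \S\ref{sec:comparison} compares aggregators. It shows in particular that probit and log odds averaging do not dominate the average, and that the theorem is false if the forecasts are assumed only to be calibrated.

\subsection{Loss functions and domination}\label{sec:loss}

A forecast $x$ of an event $A$ incurs the loss $L(x,\one_A)$. We consider the proper losses
\[
L(x,y)=H(y)-H(x)-H'(x)(y-x),
\]
where $H$ is continuous on $[0,1]$ and $H''\ge1$ on $(0,1)$. The choice $H(x)=x^2$ gives the Brier loss, and $H(x)=x\log x+(1-x)\log(1-x)$ gives the logarithmic loss.

An {\em aggregator} is a function of the forecasts $p_1,\dots,p_N$. One aggregator {\em dominates} another if its expected loss is no larger under any information structure and is smaller under some. The second aggregator is then {\em inadmissible}. The classical example of this notion is the inadmissibility of the usual estimator of a multivariate normal mean \cite{Stein56}.

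Fix positive weights $w_1,\dots,w_N$ with sum one. Brackets $\av{\cdot}$ denote the weighted average over all free indices, so that $\av{t_{ij}}=\sum_{i,j}w_iw_jt_{ij}$. Put
\[
\bar p:=\av{p_i},\qquad s^2:=\av{(p_i-\bar p)^2}.
\]

\subsection{Forecast aggregation}

An average of distinct calibrated forecasts is known to be uncalibrated and underconfident. This goes back to \cite{DDM} and \cite{RG}, and was extended to other outcomes and other means in \cite{SU,Sat17}. These results show that for each joint law there is a better aggregator, which depends on the law. In practice one moves $\bar p$ away from $1/2$ by an amount fitted to past events, a procedure called {\em extremizing} \cite{Baron}. Theorem~\ref{th:main} exchanges the two quantifiers: one aggregator is better for every law in the model.

One-shot aggregators have been obtained by fitting a symmetric information structure \cite{SPU} and by integrating over a prior \cite{EPSU,Sat22}. The skewness of the forecasts, which also enters our formula, was used in \cite{Powell} to adjust an extremized mean. Another line of work optimizes worst-case performance over a class of information structures \cite{ABS,NR,CPT,GLM}.

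Neither a Bayesian nor a worst-case guarantee prevents a rule from losing to the average on a given structure. For example, the formula of \cite{EPSU} sends $(3/4,3/4)$ to $5/6$, and it loses when the two forecasters share their information. Every fixed extremization loses in this case as well. To our knowledge, no aggregator was previously known to dominate the average in the model below.

\subsection{Gaussian partial information model}

We use the model of \cite{SPU}, in the centered form studied there and in \cite{EPSU}. Let $\{X_B\}$ be white noise on $S=[0,1]$, so that $\Cov(X_B,X_{B'})=|B\cap B'|$. Put $Y:=X_S$ and $A:=\{Y\ge0\}$. Forecaster $i$ observes the noise on a Borel set $B_i$. With $\delta_i:=|B_i|$ and $\sigma_i:=\sqrt{1-\delta_i}$, the forecast is
\[
p_i=\Phi(z_i),\qquad z_i:=X_{B_i}/\sigma_i .
\]
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density. The list $B_1,\dots,B_N$ is the {\em information structure}. It is unknown to the aggregator.

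We assume that $\delta_i<1$. Nothing is lost by this: a forecaster with $\delta_i=1$ reports $\one_A$, is recognized by reporting $0$ or $1$, and can simply be copied.

\subsection{A correction that does not depend on the parameters}

Put $q:=\Phi-\frac12$ and $f:=q\phi$, and define
\[
P(x,y):=\tfrac12\bigl[q(x)\phi(y)+q(y)\phi(x)\bigr],\qquad h(x):=f'(x)-xf(x).
\]
For $0<\eta\le1/3$ let $\Lambda:=\log(1/\eta)$ and
\[
b(x):=\Bigl(1-\frac{\log(1+x^2/\eta^2)}{\Lambda}\Bigr)_+^2,\qquad a(x):=1-b(x).
\]
Thus $a(0)=0$, and $a(x)=1$ when $|x|\ge\sqrt\eta$. From the probits $z_i=\Phi^{-1}(p_i)$ form
\[
\Delta_{ij}:=z_i-z_j,\qquad z_{ij}:=\frac{z_i+z_j}{2},\qquad
R_{ijk}:=\sqrt{\Delta_{ij}^2+\Delta_{ik}^2+\Delta_{jk}^2}\,.
\]
Our correction to the average is
\begin{equation}\label{eq:psi}
\psi:=\av{a(\Delta_{ij})\Bigl[P(z_i,z_j)+\tfrac23\,T_{ijk}\Bigr]},\qquad
T_{ijk}:=(z_{ij}-z_k)\,b(R_{ijk})\,h(z_k).
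\end{equation}

Through the term $P$, each pair of forecasters pushes the aggregate toward the side that the pair favors. The factor $a$ turns this push off when the two agree. The term $T$ adjusts for skewness within groups of nearly equal forecasts. Proposition~\ref{pr:skew} shows that such an adjustment cannot be omitted.

\section{Computations for fixed parameters}\label{sec:fixed}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. The letter $c$ denotes a positive constant that may change from line to line. Constants are absolute unless we say otherwise. A standard normal variable independent of the noise is denoted by $\chi$. Put $C_i:=S\setminus B_i$ and
\[
n_{ij}:=|B_i\setminus B_j|,\qquad D_{ij}:=n_{ij}+n_{ji},\qquad \sigma_{ij}:=\max\{\sigma_i,\sigma_j\},
\]
\[
d_{ij}:=\frac{D_{ij}}{\sigma_{ij}^2},\qquad
W_{ijl}:=\min\Bigl\{\frac{n_{il}}{\sigma_{il}},\ \sigma_{ij}\Bigr\}.
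\]
The numbers $D_{ij}$ obey the triangle inequality, and $d_{ij}\le2$. We also have
\begin{equation}\label{eq:sets}
\sigma_l^2-\sigma_i^2\le n_{il}\le\sigma_l^2,\qquad
|n_{il}-n_{jl}|\le D_{ij},\qquad |\sigma_i^2-\sigma_j^2|\le D_{ij}.
\end{equation}
In particular, if $\sigma_l>2\sigma_{ij}$ then $n_{il}\ge\frac34\sigma_l^2$ and $W_{ijl}=\sigma_{ij}$.

\subsection{Computing correlations with a forecaster's error}

The first proposition is a form of Plackett's identity \cite{Plackett}, which is also the main tool in \cite{EPSU}. Fix a forecaster $l$. For $0\le u\le1$ put
\[
\omega_m:=n_{ml}/\sigma_m,\qquad x_m:=\sigma_m^2+u\,n_{ml}.
\]
Let $\E_u$, $\P_u$, $\Var_u$ and $\Cov_u$ refer to the law under which $z$ is centered Gaussian with covariances
\begin{equation}\label{eq:K}
K_{mm'}=\frac{|B_m\cap B_{m'}|-(1-x_m)(1-x_{m'})}{\sigma_m\sigma_{m'}}.
\end{equation}

\begin{proposition}\label{pr:plackett}
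If $G$ is bounded and has a bounded continuous gradient, then
\[
\E\bigl[(\one_A-p_l)G(z)\bigr]=\phi(0)\int_0^1\E_u\bigl[\omega\cdot\nabla G(z)\bigr]\,du .
\]
\end{proposition}

\pf Let $Y_u:=X_{B_l}+(1-u)X_{C_l}+\sqrt{2u-u^2}\,\sigma_l\chi$. This variable is standard normal and $\Cov(Y_u,X_{B_m})=1-x_m$. Hence $\P_u$ is the law of $z$ given $Y_u=0$. Moreover $Y_0=Y$, and the probability that $Y_1\ge0$ given the noise is $p_l$.

The derivative of $Y_u$ in $u$ is uncorrelated with $Y_u$ and has covariance $-\omega_m$ with $z_m$. For $t>0$, Gaussian integration by parts gives
\[
\frac{d}{du}\E\bigl[\Phi(Y_u/t)G(z)\bigr]=-\E\bigl[t^{-1}\phi(Y_u/t)\,\omega\cdot\nabla G(z)\bigr].
\]
Integrate over $u$ and let $t\to0$. \epf

\subsection{The forecasts given the total information}

Given $Y$, the vector $z$ is Gaussian with
\begin{equation}\label{eq:givenY}
\E(z_m\mid Y)=\lambda_mY,\qquad
\Cov(z_m,z_{m'}\mid Y)=\frac{|C_m\cap C_{m'}|}{\sigma_m\sigma_{m'}}-\sigma_m\sigma_{m'},
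\end{equation}
where $\lambda_m:=\sigma_m^{-1}-\sigma_m$. Put $M_i:=e^{-z_i^2/4}+|\one_A-p_i|$. Since $T_{ijk}$ vanishes unless $R_{ijk}\le\sqrt\eta$, we have
\begin{equation}\label{eq:envelope}
|P(z_i,z_j)|\lesssim M_i+M_j,\qquad |T_{ijk}|\lesssim\sqrt\eta\,\min\{M_i,M_j,M_k\}.
\end{equation}

\begin{proposition}\label{pr:given}
For all $i,j,l$ and $u$:
\begin{enumerate}
\item[(i)] $d_{ij}/4\le\Var(\Delta_{ij}\mid Y)\le2d_{ij}$, and $\Var_u\Delta_{ij}\ge d_{ij}/8$;
\item[(ii)] if $d_{ij}\le1/2$, then $|\E(\Delta_{ij}\mid Y)|\lesssim d_{ij}|Y|/\sigma_{ij}$;
\item[(iii)] $\phi(Y)\,\E[(M_i+M_j)^4\mid Y]\lesssim\exp(-cY^2/\sigma_{ij}^2)$.
\end{enumerate}
\end{proposition}

\pf Assume that $\sigma_i\ge\sigma_j$.

(i) Put $\gamma:=|C_i\cap C_j|\le\sigma_j^2$ and $t:=1-\gamma/(\sigma_i\sigma_j)$. By \eqref{eq:givenY}, the conditional variance is $2t-(\sigma_i-\sigma_j)^2$. It lies in $[t,2t]$ because $t\ge1-\sigma_j/\sigma_i\ge(\sigma_i-\sigma_j)^2$. Moreover
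\[
\frac{d_{ij}}4\le\frac12\Bigl(1-\frac{\gamma}{\sigma_i^2}\Bigr)\le1-\frac{\sqrt\gamma}{\sigma_i}\le t\le1-\frac{\gamma}{\sigma_i^2}\le d_{ij}.
\]
Next, $Y_u-Y$ is the sum of $-uX_{C_l}$ and a multiple of $\chi$ whose variance is at least as large. Given $Y$, its squared correlation with $\Delta_{ij}$ is therefore at most $1/2$. Hence
\[
\Var_u\Delta_{ij}\ge\Var(\Delta_{ij}\mid Y,Y_u)\ge\tfrac12\Var(\Delta_{ij}\mid Y).
\]

(ii) By \eqref{eq:sets}, $\sigma_i-\sigma_j\le d_{ij}\sigma_i$ and $\sigma_j^2\ge\sigma_i^2/2$. Thus $|\lambda_i-\lambda_j|\lesssim d_{ij}/\sigma_i$.

(iii) Given $Y$, the variance of $z_m$ is at most one. Splitting according to whether $|z_m-\lambda_mY|\le\lambda_m|Y|/2$ gives $\E(M_m^4\mid Y)\lesssim\exp(-c\lambda_m^2Y^2)$. Now use $1+\lambda_m^2\ge3/(4\sigma_m^2)$. \epf

\subsection{Extremizing a pair of forecasts}

We next show that $P(z_i,z_j)$ is positively correlated with the error of any forecaster $l$ who lacks some of the pair's information. By \eqref{eq:K}, the number $r_m:=\sqrt{1+K_{mm}}$ satisfies $r_m^2=x_m(2-x_m)/\sigma_m^2$. Put
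\[
\tau_m:=\frac{\omega_m}{r_m}=\frac{n_{ml}}{\sqrt{x_m(2-x_m)}},\qquad
\Gamma:=\int_0^1\frac{\tau_i+\tau_j}{\min\{r_i,r_j\}^2}\,du .
\]

\begin{proposition}\label{pr:pair}
$\E[(\one_A-p_l)P(z_i,z_j)]\gtrsim\Gamma\gtrsim W_{ijl}+W_{jil}$.
\end{proposition}

\pf Fix $u>0$ and assume that $r_i\ge r_j$. Put $\varrho:=K_{ij}/(r_ir_j)$. Then $\varrho^2\le1-r_j^{-2}$, so
\begin{equation}\label{eq:corr}
1-\varrho\ge1/(2r_j^2).
\end{equation}
A Gaussian integral and an integration by parts give
\[
J:=\E_u[\phi(z_i)\phi(z_j)]=\frac1{2\pi r_ir_j\sqrt{1-\varrho^2}},\qquad
\E_u[q(z_i)\phi'(z_j)]=-\frac{JK_{ij}}{r_j^2}.
\]
Hence $\E_u[\omega\cdot\nabla P]=JI/2$, where
\begin{align*}
I&=\tau_i(r_i-\varrho r_j)+\tau_j(r_j-\varrho r_i)\\
&=(1-\varrho)(\tau_ir_j+\tau_jr_i)+(\tau_i-\tau_j)(r_i-r_j).
\end{align*}
If $\tau_i\ge\tau_j$, multiplying the last term by $(1-\varrho)/2\le1$ shows that $I\ge\frac12(1-\varrho)\tau_ir_i$.

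Suppose instead that $\tau_i<\tau_j$. By \eqref{eq:sets}, $un_{ml}\le u\sigma_l^2\le x_m\le1$ for every $m$. The functions $x(2-x)$ and $\beta(x):=\sqrt{x/(2-x)}$ increase on $[0,1]$. Therefore
\[
u\tau_j\le\beta(u\sigma_l^2)\le\beta(x_i),\qquad
u\tau_i=\Bigl(1-\frac{\sigma_i^2}{x_i}\Bigr)\beta(x_i).
\]
Since $\sigma_i^2/x_i\le\min\{1,2/r_i^2\}$, it follows that $\tau_j-\tau_i\le2\tau_j/r_i^2$. Put $t:=r_j/r_i$. By \eqref{eq:corr},
\[
(\tau_j-\tau_i)(r_i-r_j)\le4t^2(1-t)\frac{\tau_jr_i}{2r_j^2}\le\frac{16}{27}(1-\varrho)\tau_jr_i .
\]
In both cases, then, $I\gtrsim(1-\varrho)(\tau_i+\tau_j)r_i$. Using \eqref{eq:corr} again gives $JI\gtrsim(\tau_i+\tau_j)/r_j^2$. Proposition~\ref{pr:plackett} now yields the first inequality.

For the second, restrict the integral to $u\le u_0:=\min\{1,\sigma_{ij}^2/\sigma_l^2\}$. There $\min\{r_i,r_j\}^2\le4$ and $x_i\le2\min\{\sigma_{il},\sigma_{ij}\}^2$. Thus
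\[
\Gamma\ge\frac{u_0\,n_{il}}{8\min\{\sigma_{il},\sigma_{ij}\}}.
\]
This is at least $n_{il}/(32\sigma_{il})$ if $\sigma_l\le2\sigma_{ij}$, and at least $3\sigma_{ij}/32$ otherwise. So $\Gamma\gtrsim W_{ijl}$, and likewise $\Gamma\gtrsim W_{jil}$. \epf

\section{Domination of the average}\label{sec:main}

Given a loss as in \S\ref{sec:loss} and $\varepsilon>0$, let $g$ be the point $x\in[0,1]$ that maximizes $(H'(\bar p)+\varepsilon\psi)x-H(x)$. For the Brier loss, $g$ is $\bar p+\varepsilon\psi/2$ truncated to $[0,1]$. For the logarithmic loss,
\[
\log\frac{g}{1-g}=\log\frac{\bar p}{1-\bar p}+\varepsilon\psi .
\]

\begin{theorem}\label{th:main}
There are absolute constants $\eta,\varepsilon,c>0$ with the following property. For every loss as in \S\ref{sec:loss}, every $N$, all weights and every information structure,
\begin{equation}\label{eq:main}
\E L(g,\one_A)\le\E L(\bar p,\one_A)-c\,\E s^4 .
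\end{equation}
In particular, $g$ is strictly better than $\bar p$ unless $B_1,\dots,B_N$ coincide up to null sets, and $\bar p$ is inadmissible for every $N\ge2$.
\end{theorem}

\pf As in Stein's risk calculations \cite{Stein81}, we compare a gain that is linear in the correction with a cost that is quadratic. The optimality of $g$ gives $(H'(g)-H'(\bar p))(y-g)\ge\varepsilon\psi(y-g)$ for $y\in\{0,1\}$. Since $H''\ge1$,
\begin{align}
L(\bar p,y)-L(g,y)&\ge\bigl(H'(g)-H'(\bar p)\bigr)(y-g)+\tfrac12(g-\bar p)^2\nonumber\\
&\ge\varepsilon\psi\,(y-\bar p)-\tfrac12\varepsilon^2\psi^2 .\label{eq:step}
\end{align}
We will prove that, for a sufficiently small absolute constant $\eta$,
\begin{align}
\E\psi^2+\E s^4&\lesssim\av{d_{ij}W_{ijl}},\label{eq:cost}\\
\E[(\one_A-\bar p)\psi]&\gtrsim\av{d_{ij}W_{ijl}}.\label{eq:gain}
\end{align}
Taking expectations in \eqref{eq:step} and choosing $\varepsilon$ small then gives \eqref{eq:main}. The average has finite expected loss because $L(\bar p,y)\le\max_iL(p_i,y)$. By Proposition~\ref{pr:given}(i), $\E s^4>0$ unless all the $D_{ij}$ vanish. We treat the cost first.

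\subsection{Computation of the cost}

In this subsection $\eta$ is fixed, and constants may depend on it. Put
\[
Z_{ij}:=\min\{1,\Delta_{ij}^2\}(M_i+M_j).
\]
By \eqref{eq:envelope}, $|\psi|\lesssim\av{Z_{ij}}$. Also $(p_i-p_j)^2\lesssim Z_{ij}$: use the mean value theorem if $|\Delta_{ij}|\le1$, and $|p_i-p_j|\le M_i+M_j$ otherwise. Thus $s^2\lesssim\av{Z_{ij}}$.

Proposition~\ref{pr:given} and the Cauchy--Schwarz inequality give
\[
\phi(Y)\,\E(Z_{ij}^2\mid Y)\lesssim d_{ij}^2\bigl(1+Y^2/\sigma_{ij}^2\bigr)^2\exp(-cY^2/\sigma_{ij}^2).
\]
Apply Cauchy--Schwarz again given $Y$, and integrate over $Y$. This gives $\E Z_{ij}Z_{kl}\lesssim d_{ij}d_{kl}\min\{\sigma_{ij},\sigma_{kl}\}$. Since $d_{kl}=(n_{kl}+n_{lk})/\sigma_{kl}^2$ and $n_{kl}\le\sigma_{kl}^2$, symmetry in $k$ and $l$ yields
\[
\E\psi^2+\E s^4\lesssim\av{d_{ij}\min\{n_{kl}/\sigma_{kl},\,\sigma_{ij}\}}.
\]

To obtain \eqref{eq:cost}, it is enough to check that
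\[
d_{ij}\min\{n_{kl}/\sigma_{kl},\,\sigma_{ij}\}\lesssim d_{ki}W_{kil}+d_{kj}W_{kjl}.
\]
Assume that $\sigma_i\ge\sigma_j$. If $d_{ki}\ge1/2$, the first term on the right suffices, because $d_{ij}\le2$ and $\sigma_{ki}\ge\sigma_{ij}$. If $d_{ki}<1/2$, then $\sigma_{ij}\asymp\sigma_{ki}\asymp\sigma_{kj}$ by \eqref{eq:sets}, and we use $D_{ij}\le D_{ki}+D_{kj}$.

\subsection{Reduction of the gain to four forecasters}

We need some properties of the cutoff, all uniform in $\eta$. The function $a(x)$ is a concave nondecreasing function of $x^2$, and
\begin{equation}\label{eq:a}
0\le xa'(x)\le\min\{2a(x),4/\Lambda\},\qquad |a'(x)|\le2/(\Lambda\eta).
\end{equation}
Put $\alpha(v):=\E\,a(\sqrt v\chi)$. Then $\alpha$ is concave and nondecreasing, $\alpha(0)=0$, and $\alpha(v)\asymp a(\sqrt v)$. For $\xi=\sqrt v\chi$ we have $\E[\xi a'(\xi)]=2v\alpha'(v)$. Hence
\begin{equation}\label{eq:alpha}
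v\alpha'(v)\le\min\{\alpha(v),2/\Lambda\},\qquad
a(x)+xa'(x)\lesssim(1+x^2/v)\,\alpha(v).
\end{equation}
Suppose that $\xi$ is normal with mean $o(\sqrt v)$ and variance $(1+o(1))v$. Comparing the density of $\xi/\sqrt v$ with $\phi$ and using the second bound in \eqref{eq:alpha}, we get
\begin{equation}\label{eq:stable}
\E a(\xi)=\alpha(v)+o(\alpha(v)),\qquad
\E[\xi a'(\xi)]=2v\alpha'(v)+o(\alpha(v)).
\end{equation}
The same bound shows that $a(\xi)$ and $\xi a'(\xi)$ have $L^2$ norms $O(\alpha(v))$.

For $0\le\delta\le1$ put $F(\delta):=\E f'(\sqrt\delta\chi)$. We have $f'(x)=\phi(x)^2-xf(x)$, and integration by parts gives $\E[\sqrt\delta\chi f(\sqrt\delta\chi)]=\delta F(\delta)$. Therefore
\begin{equation}\label{eq:F}
F(\delta)=\frac1{2\pi(1+\delta)\sqrt{1+2\delta}}\asymp1,\qquad
\E h(\sqrt\delta\chi)=(1-\delta)F(\delta).
\end{equation}

Suppressing the index $l$, define
\begin{align*}
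U_{ij}&:=\E\bigl[(\one_A-p_l)\,a(\Delta_{ij})P(z_i,z_j)\bigr],\\
V_{ijk}&:=\tfrac23\,\E\bigl[(\one_A-p_l)\,a(\Delta_{ij})T_{ijk}\bigr],\\
Q_{ijk}&:=\frac{2\phi(0)F(1-\sigma_{ij}^2)\,\alpha'(d_{ij})}{\sigma_{ij}}\,(n_{ik}-n_{jk})(n_{il}-n_{jl}).
\end{align*}
The left side of \eqref{eq:gain} is $\av{U_{ij}+V_{ijk}}$, where the average is over $i,j,k,l$. The term $Q_{ijk}$ can have either sign, but its average over $k$ and $l$ is a nonnegative multiple of a square. Thus $\av{Q_{ijk}}\ge0$. The next proposition says that what remains after removing this square is positive for every four forecasters.

\begin{proposition}\label{pr:four}
There are absolute constants $\eta_0,c>0$ such that, for $\eta\le\eta_0$ and any four sets $B_i,B_j,B_k,B_l$, not necessarily distinct,
\begin{equation}\label{eq:four}
\sum(U_{ij}+V_{ijk}-Q_{ijk})\ge c\sum\alpha(d_{ij})W_{ijl}.
\end{equation}
Both sums are over the six permutations of $(i,j,k)$.
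\end{proposition}

By concavity, $\alpha(d)\ge d\,\alpha(2)/2\gtrsim d$ for $d\le2$. So averaging \eqref{eq:four} over $i,j,k,l$ proves \eqref{eq:gain}. It remains to prove the proposition.

\subsection{Computation of the gain}

Suppose that Proposition~\ref{pr:four} is false. Then there is a sequence of quadruples of sets, with $\eta\to0$, that violate \eqref{eq:four} with $c\to0$. Pass to a subsequence along which each of the numbers $d_{mm'}$ and $n_{ml}/\sigma_m^2$, for $m,m'\in\{i,j,k\}$, either tends to zero or is bounded away from zero.

From now on, limits are taken along this subsequence, and constants may depend on it. Estimates under $\P_u$ are uniform in $u$. We will show that eventually the left sum in \eqref{eq:four} is at least a fixed positive multiple of the right sum, which is a contradiction.

Call a pair {\em close} if $d_{mm'}\to0$, and {\em distant} otherwise. A close pair has $\sigma_m/\sigma_{m'}\to1$, so closeness is transitive. If $d_{ij}=0$ then $U_{ij}=V_{ijk}=Q_{ijk}=0$, so in Steps 1--4 we may assume $d_{ij}>0$. We abbreviate $\Delta=\Delta_{ij}$, $P=P(z_i,z_j)$, $T=T_{ijk}$ and $R=R_{ijk}$.

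\medskip\noindent{\em Step 1: a distant pair.} We claim that
\begin{equation}\label{eq:distant}
U_{ij}\gtrsim W_{ijl}+W_{jil}.
\end{equation}
Since $a=1-b$, Proposition~\ref{pr:pair} reduces this to $\E[(\one_A-p_l)b(\Delta)P]=o(\Gamma)$.

If $\sigma_l>2\sigma_{ij}$, then $\Gamma\gtrsim\sigma_{ij}$. By Proposition~\ref{pr:given}(i), $\P(|\Delta|\le\sqrt\eta\mid Y)\lesssim\sqrt\eta$. Cauchy--Schwarz, \eqref{eq:envelope} and Proposition~\ref{pr:given}(iii) then give $\E|b(\Delta)P|\lesssim\eta^{1/4}\sigma_{ij}$, as required.

If $\sigma_l\le2\sigma_{ij}$, then $\min\{r_i,r_j\}^2\le10$ for all $u$. Put $v:=\Var_u\Delta\gtrsim1$. Since $|r_i-r_j|\le\sqrt v$, we have $r_i,r_j\lesssim\sqrt v$. The regression coefficients of $z_i$ and $z_j$ on $\Delta$ are therefore bounded. So $\E_u(P\mid\Delta)$ is an odd function of $\Delta$ with bounded Lipschitz constant, and
\[
|\E_u[b'(\Delta)P]|+\E_u\bigl[b(\Delta)|\nabla P|\bigr]\lesssim\E_u\bigl[|\Delta b'(\Delta)|+b(\Delta)\bigr]\lesssim\sqrt{\eta/v}.
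\]
Also $\omega_m/\sqrt v\lesssim\tau_m$ for $m=i,j$. Proposition~\ref{pr:plackett} now bounds the error by $O(\sqrt\eta\,\Gamma)$.

\medskip\noindent{\em Step 2: a close pair with $n_{il}/\sigma_i^2$ bounded away from zero.} Write $\sigma=\sigma_{ij}$ and $d=d_{ij}$. We claim that, for any $k$,
\begin{equation}\label{eq:large}
U_{ij}\gtrsim\sigma\alpha(d),\qquad |V_{ijk}|+|Q_{ijk}|=o(\sigma\alpha(d)).
\end{equation}
Let $\zeta:=\Delta-\E(\Delta\mid Y)$. It is independent of $Y$ and has variance $v\asymp d$. For $m\in\{i,j,l\}$ we have $\sigma_m\gtrsim\sigma$, because $\sigma_l^2\ge n_{il}$. So \eqref{eq:givenY} and \eqref{eq:sets} give $\Cov(z_m,\zeta)=O(d)$, and the regression coefficients of these $z_m$ on $\zeta$ are bounded. It follows that
\[
G(Y,\zeta):=\E[(\one_A-p_l)P\mid Y,\zeta]=G(Y,0)+O(|\zeta|),
\]
with $G$ bounded.

Fix $y$ and condition on $Y=\sigma y$. By Proposition~\ref{pr:given}(ii), the mean of $\Delta$ is then $O(d|y|)=o(\sqrt v)$. Hence \eqref{eq:stable} gives
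\[
\frac{\phi(\sigma y)}{\alpha(v)}\,\E\bigl[(a(\Delta)-\alpha(v))\,G\mid Y=\sigma y\bigr]\to0 .
\]
By \eqref{eq:alpha}, \eqref{eq:envelope} and Proposition~\ref{pr:given}, this expression is $O((1+y^2)e^{-cy^2})$. Dominated convergence yields
\[
U_{ij}=\alpha(v)\,\E[(\one_A-p_l)P]+o(\sigma\alpha(v)).
\]
Since $\sigma_{il}^2\le\sigma_i^2+n_{il}\lesssim n_{il}$, we have $W_{ijl}\gtrsim\sigma$. Proposition~\ref{pr:pair} gives the first claim in \eqref{eq:large}. The same domination and \eqref{eq:envelope} give $|V_{ijk}|\lesssim\sqrt\eta\,\sigma\alpha(d)$. Finally, $|Q_{ijk}|\lesssim\alpha'(d)D_{ij}^2/\sigma\le d\,\sigma\alpha(d)$.

\medskip\noindent{\em Step 3: a close pair with $n_{il}/\sigma_i^2\to0$.} Choose any $\sigma\le1$ with $\sigma_i/\sigma\to1$, and put $\delta:=1-\sigma^2$ and $F:=F(\delta)$. For indices close to $i$, including $i$ itself, put
\[
\nu_m:=n_{ml}/\sigma^2,\qquad t_m:=\sigma_m^2/\sigma^2-1,\qquad e_{mm'}:=D_{mm'}/\sigma^2 .
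\]
All these numbers tend to zero. Write $e=e_{ij}$, so that $e=(1+o(1))d_{ij}$. Formula \eqref{eq:K} becomes
\[
K_{mm'}=\frac{1+\frac{t_m+t_{m'}-e_{mm'}}2+u\nu_m+u\nu_{m'}-\sigma^2(1+t_m+u\nu_m)(1+t_{m'}+u\nu_{m'})}{\sqrt{(1+t_m)(1+t_{m'})}} .
\]
At the origin this function has the value $\delta$. Its partial derivatives there with respect to $t_m$, $u\nu_m$ and $e_{mm'}$ are $-\sigma^2/2$, $\delta$ and $-1/2$. Changing $m$ from $i$ to $j$ moves each of these three arguments by at most $e$. By the mean value theorem,
\begin{equation}\label{eq:cov}
\Cov_u(\Delta,z_m)=\frac{\delta_i-\delta_j}2+u\delta(\nu_i-\nu_j)-\frac{e_{im}-e_{jm}}2+o(e).
\end{equation}
In particular $\Var_u\Delta=(1+o(1))e$. We may therefore write $z_m=z_m^\circ+\theta_m\Delta$, where $\theta_m=O(1)$, the vector $z^\circ$ is independent of $\Delta$, and $\Var_uz_m^\circ=\delta+o(1)$.

By the symmetry of $P$, we have $P=f(z_{ij})+O(\Delta^2)$, and each partial derivative $\partial_mP$, $m=i,j$, equals $\frac12f'(z_{ij})+O(|\Delta|)$. Expand about $z^\circ$, and use \eqref{eq:stable} and $\E_ua'(\Delta)=0$. This gives
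\begin{align*}
\E_u[a(\Delta)\,\partial_mP]&=\tfrac12F\alpha(e)+o(\alpha(e)),\\
\E_u[a'(\Delta)P]&=2F\alpha'(e)\Cov_u(\Delta,z_{ij})+o(\alpha(e)).
\end{align*}
Since $\omega_m=(1+o(1))\sigma\nu_m$, Proposition~\ref{pr:plackett} and \eqref{eq:cov} yield
\begin{align}
\frac{U_{ij}}{\phi(0)F\sigma}={}&\frac{\nu_i+\nu_j}2\,\alpha(e)(1+o(1))\nonumber\\
&+\alpha'(e)(\nu_i-\nu_j)\bigl[\delta_i-\delta_j+\delta(\nu_i-\nu_j)\bigr].\label{eq:U}
\end{align}
Here $|\delta_i-\delta_j|\le e$ and $W_{ijl}=(1+o(1))\sigma\nu_i$. Because $e\alpha'(e)\le2/\Lambda\to0$, one consequence is
\begin{equation}\label{eq:crude}
U_{ij}\ge-o(W_{ijl}+W_{jil}).
\end{equation}

\medskip\noindent{\em Step 4: the skewness term.} Remain in the setting of Step 3, and suppose that $k$ is also close to $i$. Put
\[
e_*:=\max\{e_{ij},e_{ik},e_{jk}\},\qquad b_*:=b(\sqrt{e_*}),\qquad \nu:=\nu_i+\nu_j+\nu_k .
\]
Since $|z_{ij}-z_k|\le R$, \eqref{eq:a} gives, uniformly on $\mathbb R^3$,
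\begin{equation}\label{eq:gradT}
\nabla T=b(R)h(z_k)\,(\tfrac12,\tfrac12,-1)+O(\Lambda^{-1}+\sqrt\eta).
\end{equation}

For fixed $t\in(0,1]$, the covariance matrix of $z^\circ+t\Delta\theta$ lies between $t^2K$ and $K$. So when $R$ is evaluated at this vector, the laws of $\log(R/\sqrt{e_*})$ are tight. By \eqref{eq:a}, $|b(R)-b_*|\le4\Lambda^{-1}|\log(R/\sqrt{e_*})|$. At this vector, therefore,
\begin{equation}\label{eq:freeze}
b(R)h(z_k)-b_*h(z_k^\circ)\to0
\end{equation}
in probability, and hence in $L^2$. Moreover $\E_uh(z_k^\circ)=\sigma^2F+o(1)$ by \eqref{eq:F}. Taking $t=1$ gives
\[
\E_u[a(\Delta)\nabla T]=b_*\sigma^2F\alpha(e)\,(\tfrac12,\tfrac12,-1)+o(\alpha(e)).
\]

Next write $T(z)=T(z^\circ)+\Delta\int_0^1\theta\cdot\nabla T(z^\circ+t\Delta\theta)\,dt$. The first term is independent of $\Delta$, and \eqref{eq:cov} gives $\frac12(\theta_i+\theta_j)-\theta_k=(e_{ik}-e_{jk})/(2e)+o(1)$. From \eqref{eq:stable}, \eqref{eq:gradT} and \eqref{eq:freeze} we obtain
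\[
\E_u[a'(\Delta)T]=b_*\sigma^2F\alpha'(e)(e_{ik}-e_{jk})+o(\alpha(e)).
\]
Put $\kappa:=\frac23\sigma^2b_*\le\frac23$. Proposition~\ref{pr:plackett} yields
\begin{align}
\frac{V_{ijk}}{\phi(0)F\sigma}={}&\kappa\Bigl(\frac{\nu_i+\nu_j}2-\nu_k\Bigr)\alpha(e)\nonumber\\
&+\kappa\,\alpha'(e)(\nu_i-\nu_j)(e_{ik}-e_{jk})+o(\nu\alpha(e)).\label{eq:V}
\end{align}

\medskip\noindent{\em Step 5: all three pairs are close.} By \eqref{eq:sets}, the three ratios $n_{ml}/\sigma_m^2$ are either all bounded away from zero or all tend to zero. In the first case \eqref{eq:four} follows from \eqref{eq:large}, since $W_{ijl}\le\sigma_{ij}$.

In the second case, use the same $\sigma$ for all three pairs. Then $\kappa$ is also the same for all six permutations. Put $\alpha_{ij}:=\alpha(e_{ij})$. By \eqref{eq:stable},
\[
\frac{Q_{ijk}}{\phi(0)F\sigma}=2\alpha'(e_{ij})(\nu_i-\nu_j)(n_{ik}-n_{jk})+o(\nu\alpha_{ij}).
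\]
The identity $\delta_i-\delta_k=2n_{ik}-D_{ik}$ and its analogue for $j$ give
\[
\delta_i-\delta_j=2(n_{ik}-n_{jk})-\sigma^2(e_{ik}-e_{jk}).
\]
Substitute this in \eqref{eq:U}. The first part cancels against $Q_{ijk}$. Add \eqref{eq:V}, discard the nonnegative term $\delta\alpha'(e_{ij})(\nu_i-\nu_j)^2$, and sum over permutations. After relabeling, the left side of \eqref{eq:four}, divided by $\phi(0)F\sigma$, is at least
\[
\sum\nu_i\Bigl[\alpha_{ij}+\kappa(\alpha_{ij}-\alpha_{jk})-2(\sigma^2-\kappa)\alpha'(e_{ij})(e_{ik}-e_{jk})\Bigr]-o(\nu\alpha(e_*)).
\]

The coefficient $2/3$ in \eqref{eq:psi} was chosen so that $2(\sigma^2-\kappa)=\kappa+2\sigma^2(1-b_*)$. We have $1-b_*\lesssim\alpha(e_*)$ and $\alpha'(e_{ij})|e_{ik}-e_{jk}|\le2/\Lambda$. So replacing $2(\sigma^2-\kappa)$ by $\kappa$ affects only the error term. Next,
\[
\alpha'(e_{ij})(e_{ik}-e_{jk})\le\alpha_{ij}+\alpha_{ik}-\alpha_{jk}.
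\]
Indeed, the right side is nonnegative because $\alpha$ is nondecreasing and subadditive, which settles the case $e_{ik}\le e_{jk}$. In the other case $\alpha_{ik}\ge\alpha_{jk}$, and the left side is at most $e_{ij}\alpha'(e_{ij})\le\alpha_{ij}$. Up to the error term, the sum is therefore at least
\[
\sum\nu_i(\alpha_{ij}-\kappa\alpha_{ik})=(1-\kappa)\sum\nu_i\alpha_{ij}\ge\frac13\sum\nu_i\alpha_{ij}.
\]
Subadditivity also gives $\alpha_{ij}+\alpha_{ik}\ge\alpha(e_*)$. Hence $\sum\nu_i\alpha_{ij}\ge\nu\alpha(e_*)$, and the error term is negligible. Since $\sigma\nu_i\alpha_{ij}\asymp\alpha(d_{ij})W_{ijl}$, this proves \eqref{eq:four} in the present case.

\medskip\noindent{\em Step 6: some pair is distant.} Then each of $i,j,k$ belongs to a distant pair. Let $W$ be the sum of $W_{mm'l}$ over the ordered distant pairs $(m,m')$. If $(i,j)$ is close, then $(i,k)$ is distant and $W_{ijl}\lesssim W_{ikl}$. Hence $\sum W_{ijl}\lesssim W$. As $\alpha\le1$, it suffices to show that the left side of \eqref{eq:four} is $\gtrsim W$. By \eqref{eq:distant}, \eqref{eq:large} and \eqref{eq:crude}, we have $\sum U_{ij}\gtrsim W$. We show that the other terms are $o(W)$.

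Considering separately the cases $\sigma_l\le2\sigma_{ij}$ and $\sigma_l>2\sigma_{ij}$, we see from \eqref{eq:sets} that $|n_{il}-n_{jl}|/\sigma_{ij}\le2(W_{ijl}+W_{jil})$. Also $\alpha'(d_{ij})|n_{ik}-n_{jk}|\le2/\Lambda$. Thus $Q_{ijk}=o(W)$.

For each $m\in\{i,j,k\}$, the bound $\sigma_{ml}^2\le\sigma_m^2+n_{ml}$ gives
\[
W\ge\min\{n_{ml}/\sigma_{ml},\,\sigma_m\}\gtrsim\min\{\omega_m,\sigma_m\}.
\]
If $\omega_m>\sigma_m$ for some $m$, then \eqref{eq:envelope} and Proposition~\ref{pr:given}(iii) give
\[
|V_{ijk}|\lesssim\sqrt\eta\,\E M_m\lesssim\sqrt\eta\,\sigma_m=o(W).
\]
Otherwise $\omega_i+\omega_j+\omega_k\lesssim W$. The gradient of $a(\Delta)T$ vanishes unless $R\le\sqrt\eta$, and by \eqref{eq:a} it is $O(1+1/(\Lambda\sqrt\eta))$. Since some pair is distant, Proposition~\ref{pr:given}(i) gives $\P_u(R\le\sqrt\eta)\lesssim\sqrt\eta$. By Proposition~\ref{pr:plackett}, $|V_{ijk}|\lesssim(\sqrt\eta+\Lambda^{-1})W=o(W)$.

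This proves Proposition~\ref{pr:four} and completes the proof of Theorem~\ref{th:main}. \epf

\section{Comparison of aggregators}\label{sec:comparison}

In this section the loss is the Brier loss. We first compare $g$ with an aggregator that knows the information structure. Take two equally weighted forecasters with $\delta_1=\delta_2=1/2$ and $|B_1\cap B_2|=\rho/2$. By \cite[Proposition 1]{EPSU},
\[
\P(A\mid p_1,p_2)=\Phi\Bigl(\frac{z_1+z_2}{\sqrt{2\rho(1+\rho)}}\Bigr).
\]
As $\rho\to1$, this differs from $\bar p$ by $O(1-\rho+\Delta_{12}^2)$. So no aggregator gains more than $O((1-\rho)^2)$ over the average. On the other hand, $\E s^4\ge(\E s^2)^2\gtrsim(1-\rho)^2$. The order of the gain in \eqref{eq:main} is therefore best possible.

We turn to the probit average $\Phi(\av{z_i})$. When the forecasters know equal amounts, this familiar rule already beats the average, whatever the overlaps.

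\begin{proposition}\label{pr:probit}
If $\delta_1=\dots=\delta_N$ and the sets $B_i$ do not all coincide up to null sets, then the probit average has smaller expected loss than $\bar p$.
\end{proposition}

\pf Let $\delta$ be the common value. Put $\bar\rho:=\av{|B_i\cap B_j|}<\delta$ and $t_0:=(1-\delta+\bar\rho)^{-1/2}>1$, and define
\[
\ell(t):=\frac14+\frac{\arcsin(t^2\bar\rho)-2\arcsin(t\delta)}{2\pi}.
\]
We use Sheppard's formula, which says that the signs of two centered jointly normal variables with correlation $r$ have covariance $(2/\pi)\arcsin r$. Since $2\Phi(x)-1=\E\,\mathrm{sign}(x+\chi)$, the probit average has expected loss $\ell(t_0)$. The expected loss of $\bar p$ is $\ell(1)$ with $\arcsin\bar\rho$ replaced by $\av{\arcsin|B_i\cap B_j|}$. By convexity it is at least $\ell(1)$.

Now $\ell'(t)<0$ whenever $t\bar\rho<\delta$. This holds on $[1,t_0]$ because $\delta^2t_0^{-2}-\bar\rho^2=(\delta-\bar\rho)(\delta+\bar\rho-\delta^2)>0$. \epf

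With unequal amounts of information the conclusion fails. The next result shows how much weight a dominating rule must give to skewness. For the rest of the paper the weights are equal.

\begin{proposition}\label{pr:skew}
Let $\kappa_2,\kappa_3$ be constants. Suppose that, for every $N$, an aggregator $g_N$ is never worse than $\bar p$ and has the expansion
\[
g_N=\bar p+\kappa_2(\bar p-\tfrac12)s^2+\kappa_3\av{(p_i-\bar p)^3}+o\bigl(\max_i|p_i-\tfrac12|^3\bigr)
\]
at $(\frac12,\dots,\frac12)$. Then $\frac23\kappa_2\le\kappa_3\le\kappa_2$.
\end{proposition}

\pf Let forecaster 1 observe a set of measure $tv_1$, and let all the others observe one disjoint set of measure $tv_2$. Put $w:=1/N$, and let $\xi_1,\xi_2$ be independent centered normal variables with variances $v_1,v_2$. The gain over the average is $2\E[(p''-\bar p)(g_N-\bar p)]-\E(g_N-\bar p)^2$, where
\[
p'':=\P(A\mid p_1,\dots,p_N)=\Phi\Bigl(\frac{X_{B_1}+X_{B_2}}{\sqrt{1-tv_1-tv_2}}\Bigr).
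\]
As $t\to0$, the gain is $2\phi(0)^4w(1-w)\,G\,t^2+o(t^2)$, where
\[
G=\E\Bigl[\bigl((1-w)\xi_1+w\xi_2\bigr)(\xi_1-\xi_2)^2\bigl\{\kappa_2(w\xi_1+(1-w)\xi_2)+\kappa_3(1-2w)(\xi_1-\xi_2)\bigr\}\Bigr].
\]
So $G\ge0$. As $w\to0$, $G$ tends to $v_1[(3\kappa_3-2\kappa_2)v_2+3\kappa_3v_1]$, and taking $v_1/v_2$ small gives $3\kappa_3\ge2\kappa_2$. When $v_1=0$ we have $G=3wv_2^2[\kappa_2(1-w)-\kappa_3(1-2w)]$, which gives $\kappa_3\le\kappa_2$. \epf

Taylor expansion gives $\kappa_2>0$ for each aggregator in the following table, with the ratios shown. By Proposition~\ref{pr:skew} and its proof, each of the first three rows loses to the average on some structure once $N$ is large.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Aggregator & $\kappa_3/\kappa_2$\\
\hline
extremizing $\bar p$ in proportion to $s^2$ & $0$\\
\hline
probit average, log odds average & $1/3$\\
\hline
$g$ with the term $T$ omitted & $1/2$\\
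\hline
$g$ & $5/6$\\
\hline
\end{tabular}
\end{center}

The inefficiency results of \cite{DDM,RG} need only calibration, that is, $\P(A\mid p_i)=p_i$. Domination needs more.

\begin{proposition}\label{pr:general}
Suppose that $\tilde g:(0,1)^N\to[0,1]$ is no worse than $\bar p$ under every joint law of $A$ and calibrated forecasts in $(0,1)$ with $\P(A)=1/2$. Then $\tilde g=\bar p$.
\end{proposition}

\pf In each law below we arrange that $\P(A)=1/2$ by mixing equally with the mirror image $(A^c,1-p_1,\dots,1-p_N)$. Unanimous forecasters show that $\tilde g(t,\dots,t)=t$ for all $t$.

Fix $x\in(0,1)^N$ with mean $\bar x$, and let $\gamma>0$ be small. With probability $\gamma$, let the forecasts be a uniform random permutation of $x$, and let $A$ have probability $\bar x$. Otherwise choose $m$ uniformly, let all the forecasts equal $x_m$, and let $A$ have probability $x_m+\gamma(x_m-\bar x)/(1-\gamma)$. Every forecaster is calibrated. The two aggregators agree on unanimous reports, and on all other reports $\bar p$ is the conditional probability of $A$. Hence $\tilde g(x)=\bar x$. \epf

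Two limitations should be noted. The constants $\eta$ and $\varepsilon$ are universal, but we obtained them from a limiting argument and have not computed them. We expect the values from this proof to be small, and we make no claim that $g$ competes in practice with fitted aggregators. Also, as in \cite{EPSU}, the event has prior probability $1/2$. We do not know whether the average can be dominated when this probability is unknown as well.

\end{document}
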